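\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Fountain Capacity of Noisy Binary Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much information the best analog fountain can deliver about a binary signal. The signal has $n$ independent Bernoulli$(s)$ elements and is observed through real linear measurements of bounded average power in additive white Gaussian noise. An analog fountain is any infinite sequence of such measurements, and it is judged by its worst set of $\beta n$ received indices. For fixed $s$, $\beta$ and signal to noise ratio (SNR), we show that the largest mutual information per signal element converges to the replica formula of Tanaka and of Guo and Verd\'u. This formula was known to describe Gaussian measurement matrices. We prove that no fountain exceeds it, whatever its weight set, degree distribution, power allocation or dependence between rows. The proof gives a finite-length bound for every matrix whose rows are erased at random. We then show that restricting the measurement degree to $L$ lowers the capacity by $\Theta(1/L)$. We also construct one fountain of degree $L$, with a binary linear checksum and linear-time decoding, that operates within $\mathcal{O}(1/L)$ of capacity for all $s$ and for all SNRs and sampling ratios in a given bounded range. Finally, we find the best throughput of analog fountain codes with a random-coset linear precode of given rate, and we bound the number of randomly deployed sensors needed for sparse event detection.
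\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressive sensing} (CS) recovers a structured signal from a small number of linear measurements \cite{Donoho,CRT}. In event detection, multiuser detection and rate adaptive transmission, the signal is a binary vector $\bb\in\{0,1\}^n$, and the receiver observes
\begin{align}
\label{model}
y_i=\sqrt{\gamma}\,\bg_i'\bb+z_i,\qquad i=1,2,\dots,
\end{align}
where $\bg_i\in\mathbb{R}^n$ is the $i^{th}$ row of the measurement matrix, the $z_i$ are independent standard Gaussian variables, and $\gamma>0$ sets the signal to noise ratio (SNR). The design problem is to choose the rows so that few measurements are needed.

When the sparsity, the SNR and the pattern of lost measurements are not known in advance, it is natural to generate an unlimited stream of rows and let the receiver collect as many as it needs. This is the principle of seamless rate adaptation \cite{Cui} and of analog fountain codes (AFCs) \cite{AFC}. Shirvanimoghaddam, Li, Vucetic and Yuan \cite{AFCS} applied it to sparse binary signals under the name analog fountain compressive sensing (AFCS). Each of their measurements combines $L$ signal elements with weights from a finite set. They analyzed a verification decoder in the noiseless case. In the noisy case, their simulations show that fewer measurements are needed as $L$ grows. These works leave open how well the \emph{best} fountain performs in noise, and how large its degree must be.

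Much is known about particular random matrices. Tanaka \cite{Tanaka} and Guo and Verd\'u \cite{GV} predicted the mutual information of matrices with independent and identically distributed (i.i.d.) entries by the replica method. Korada and Macris \cite{KM} proved the prediction as an upper bound for such matrices with binary inputs. Reeves and Pfister \cite{RP} and Barbier \emph{et al.} \cite{BMDK,BKMMZ} proved that it is exact for Gaussian matrices. Sparse ensembles were studied in \cite{MT,GW,RS,WWR}. Spatial coupling allows message passing to reach the optimal performance of Gaussian matrices \cite{Krz,DJM,TTK,BMDK}, and it has been used to build universal binary fountain codes \cite{AU}. However, these results do not say whether another design could do better. Wu and Verd\'u \cite{WV} compared random and optimal encoders, and showed that they have the same phase transition threshold as the noise vanishes. At a fixed SNR, the general upper bounds are the Shannon capacity of the measurement channel and the information available without interference. Both are strictly larger than what Gaussian matrices achieve.

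In this paper, we close this gap for fountains. We take a signal with i.i.d.\ Bernoulli elements and, following Shamai, Telatar and Verd\'u \cite{STV}, we require a fountain to work for every set of $m$ received indices. We prove that the capacity of such fountains, measured in mutual information per signal element, is exactly the replica formula. This holds at every fixed sparsity order, sampling ratio and SNR. In particular, Gaussian rows are asymptotically optimal among all i.i.d.\ rows of the same average power, with no assumption on the dependence within a row. To our knowledge, the replica formula was not known to be a converse over all such designs.

The proof is an interpolation in the tradition of \cite{KM,BMDK,BKMMZ}. It also uses the link between the information in one more measurement and the estimation error, which is central to \cite{RP}. Those proofs depend on the distribution of the matrix entries. We instead replace the measurements gradually by a Gaussian channel whose Gram matrix is that of the design itself. The only randomness needed is then the choice of the received rows.

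We further find the cost of sparse measurements. Every fountain of degree at most $L$ loses at least a constant times $1/L$, whatever its bipartite graph. A spatially coupled fountain loses at most a constant times $1/L$, with linear-time decoding. Hence the degree needed for a gap $\delta$ to capacity is $\Theta(1/\delta)$. Within a given bounded range of SNRs and sampling ratios, the encoder need not know either of them, or the sparsity order. The construction is assembled from known ideas: sparse coupled spreading \cite{TTK}, Gaussian approximation of messages \cite{MT,GW}, potential functions \cite{Yedla}, diagonal layering \cite{Foschini,HU} and expander codes \cite{SS}. Its role here is to match both converses with one code.

As applications, we obtain the best throughput of an AFC with a random-coset linear precode of given rate, and show that it is strictly below the Shannon capacity at every SNR. We also bound the sampling ratio needed for a given error rate, and the number of sensors needed in a randomly deployed wireless sensor network (WSN).

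Vectors and matrices are written in boldface, a prime denotes the transpose, and $\preceq$ is the positive semidefinite order. Logarithms are natural, and $H(\cdot)$ is the binary entropy function. Table \ref{NotSum} lists the main symbols.

Section II defines the fountain capacity and states the main theorem. Section III gives the upper bounds, and Section IV gives the matching construction. Section V contains the applications. Section VI discusses the scope of the results, and Section VII concludes. The proofs are in the appendices.

\begin{table}[t]
\caption{Notation Summary}
\label{NotSum}
\centering
\scriptsize
\begin{tabular}{|l|l|}
\hline
\textbf{Notation}&\textbf{Description}\\ \hline
$n$, $m$, $\beta$& Signal length, number of received measurements, sampling ratio\\ \hline
$s$, $\sigma^2$& Sparsity order and signal variance $s(1-s)$\\ \hline
$\gamma$, $C$& Measurement gain and Shannon capacity $\frac12\ln(1+\gamma\sigma^2)$\\ \hline
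$L$, $\chi$& Measurement degree and sum of the fourth powers of the weights\\ \hline
$J(\rho)$, $\mmse(\rho)$& Mutual information and estimation error of the scalar Gaussian channel\\ \hline
$J_n(\bS)$& Mutual information of the Gaussian channel with Gram matrix $\bS$\\ \hline
$\Phi(\beta)$& Replica formula\\ \hline
$I_L(\beta)$& Capacity of fountains of degree at most $L$\\ \hline
$r$& Checksum rate in nats per signal element\\ \hline
\end{tabular}
\end{table}

\section{Analog Fountains and Their Capacity}
\subsection{Measurement Model}
The elements of $\bb$ are i.i.d.\ Bernoulli$(s)$, where $0<s<1$, and we put $\sigma^2=s(1-s)$. An \emph{analog fountain} is a deterministic or random sequence of rows $\bG=(\bg_1,\bg_2,\dots)$, independent of the signal and the noise, such that
\begin{align}
\label{power}
\E\|\bg_i\|^2\le1\quad\text{for all }i.
\end{align}
The rows may depend on each other in any way. The fountain has \emph{degree at most $L$} if every row has at most $L$ nonzero entries, and $L=\infty$ means no restriction. After scaling, the designs of \cite{Cui,AFC,AFCS} are all of this form, including the rule of selecting the variable nodes of lowest degree first.

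The receiver knows $\bG$, $s$ and $\gamma$. It can subtract the mean of each measurement, so the SNR allowed by (\ref{power}) is $\gamma\sigma^2$. It receives $\by_\cA=(y_i)_{i\in\cA}$, where the index set $\cA$ is arbitrary but does not depend on the realization of the rows, the signal or the noise. The information that the fountain guarantees from $m$ measurements, and the \emph{fountain capacity}, are
\begin{align}
I_{\min}(m)=\inf_{|\cA|=m}I(\bb;\by_\cA|\bG),\qquad
I_L(\beta)=\limsup_{n\to\infty}\frac1n\sup I_{\min}(\lfloor\beta n\rfloor),
\end{align}
where the supremum is over fountains of degree at most $L$. If the rows are i.i.d., then $I_{\min}(m)$ is simply the information in the first $m$ measurements.

This capacity has an operational meaning. A \emph{checksum of rate $r$} is a function of $\bb$, and possibly of shared randomness, that takes at most $e^{rn}$ values and is delivered without error. Suppose that $\bb$ can be recovered exactly from the checksum and any $\lfloor\beta n\rfloor$ measurements, with an error probability that vanishes uniformly in $\cA$. Then Fano's inequality gives
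\begin{align}
\label{fano}
r\ge H(s)-I_L(\beta).
\end{align}
In channel coding the checksum is the syndrome of the precode, and it does not have to be transmitted (see Section V-B).

\subsection{The Replica Formula}
Let $B$ have the law of one signal element, and let $Z$ be an independent standard Gaussian variable. Put $J(\rho)=I(B;\sqrt\rho B+Z)$ and $\mmse(\rho)=\E\Var(B|\sqrt\rho B+Z)$. The function $\mmse$ is decreasing, and $dJ/d\rho=\mmse(\rho)/2$ \cite{GSV}. For $v\ge0$, define
\begin{align}
c(v)=\frac12\ln(1+\gamma v),\qquad \tau(v)=\frac{\gamma}{1+\gamma v},\qquad d(v)=c(v)-\frac{v\tau(v)}2.
\end{align}
Their derivatives are $\tau/2$, $-\tau^2$ and $v\tau^2/2$, respectively, so $d(v)\ge0$. The replica formula is
\begin{align}
\label{replica}
\Phi(\beta)=\min_{v\ge0}U(v),\qquad U(v)=J(\beta\tau(v))+\beta d(v).
\end{align}
Since
\begin{align}
\label{Uprime}
\frac{dU}{dv}=\frac{\beta\tau(v)^2}{2}\big[v-\mmse(\beta\tau(v))\big],
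\end{align}
for $\beta>0$ every minimizer satisfies $v=\mmse(\beta\tau(v))\in(0,\sigma^2]$. Let $C=c(\sigma^2)$ be the Shannon capacity of one measurement. Evaluating $U$ at $\sigma^2$ and at $0$, and using $J(\rho)<\sigma^2\rho/2$, we get
\begin{align}
\label{classical}
J(\beta\tau(\sigma^2))\le\Phi(\beta)<\min\{\beta C,\;J(\beta\gamma)\},\qquad\beta>0.
\end{align}
The two terms on the right are the Shannon bound and the interference-free bound. The function $\Phi$ is concave, being a minimum of concave functions of $\beta$. By (\ref{classical}), it therefore increases strictly and continuously from $0$ to $H(s)$. For $0<R<H(s)$, we let $\beta_R$ denote the solution of $\Phi(\beta_R)=R$.

\subsection{The Capacity Theorem}
\begin{theorem}
\label{main}
For all $s\in(0,1)$, $\gamma>0$ and $\beta>0$, we have $I_\infty(\beta)=\Phi(\beta)$. Moreover, there are positive constants $\kappa$ and $K$, depending only on $(s,\gamma,\beta)$, such that for every $L\ge1$,
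\begin{align}
\Phi(\beta)-\frac KL\le I_L(\beta)\le\Phi(\beta)-\frac\kappa L.
\end{align}
The same holds with $\liminf$ in the definition of $I_L(\beta)$.
\end{theorem}

The upper bounds follow from Theorem \ref{converse}, and the lower bounds from Theorem \ref{achieve}.

\section{Performance Limits of Arbitrary Fountains}
In this section, we first bound the information carried by an arbitrary matrix whose rows are erased at random. We then show that the bound cannot be met by rows of bounded degree.

We use the following known facts. For $\bS\succeq0$, the \emph{Gaussian channel with Gram matrix $\bS$} outputs $\bS^{1/2}\bb$ plus standard Gaussian noise. Let $J_n(\bS)$ be its mutual information, and let $\bSig$ be the covariance of $\bb$ given its output. Two such channels with independent noises are equivalent to one channel whose Gram matrix is the sum of theirs. For a bounded input, $J_n$ is continuous, and for $\bS\succ0$ and symmetric $\bD$ we have \cite{PP,RPD}
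\begin{align}
\label{derivs}
\frac{d}{dt}J_n(\bS+t\bD)\Big|_{t=0}=\frac12\E\tr(\bD\bSig),\qquad
\frac{d^2}{dt^2}J_n(\bS+t\bD)\Big|_{t=0}=-\frac12\E\tr(\bD\bSig\bD\bSig).
\end{align}
The first formula also holds for singular $\bS$, as a right derivative, when $\bD\succeq0$ \cite{GSV}. The second shows that $J_n$ is concave. For a signal with i.i.d.\ elements, the tangent plane at $\rho\bI$, $\rho>0$, gives
\begin{align}
\label{tangent}
J_n(\bS)\le nJ(\rho)+\tfrac12\mmse(\rho)(\tr\bS-n\rho).
\end{align}

\subsection{Analysis of a Matrix with Random Erasures}
In this subsection, the signal elements may be i.i.d.\ with any bounded law, and $J$ and $\Phi$ are defined for that law. Fix rows $\bg_1,\dots,\bg_N$. Let $\cA$ contain each index independently with probability $p\in(0,1)$. For $v\ge0$, define
\begin{align}
\label{Sdef}
\bS=\frac{p\,\tau(v)}{1-p}\sum_{i=1}^N\bg_i\bg_i',\qquad
\psi(V)=c(v)+\frac{\tau(v)}2(V-v)-c(V).
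\end{align}
Since $c$ is concave, $\psi\ge0$.

Fix also a matrix $\bS_0\succeq0$. At time $t\in[0,1]$, consider a receiver that obtains each measurement, with its index, independently with probability $p(1-t)$. It also observes an independent Gaussian channel with Gram matrix $\bS_0+t\bS$. Let $V_i(t)$ be the conditional variance of $\bg_i'\bb$ given all these data except measurement $i$.

\begin{lemma}
\label{interp}
For any rows, any $v\ge0$ and any $\bS_0\succeq0$,
\begin{align}
\label{interpeq}
I(\bb;\by_\cA|\cA)\le J_n(\bS_0+\bS)+pNd(v)-p\sum_{i=1}^N\int_0^1\E\,\psi(V_i(t))\,dt.
\end{align}
\end{lemma}

If we drop the last term and apply (\ref{tangent}), the rows enter only through their total power. This gives the following theorem. Both statements are proved in Appendix \ref{appinterp}.

\begin{theorem}
\label{erasure}
Let $\bb$ have bounded i.i.d.\ elements. Let $\bG$ be any deterministic or random $N\times n$ matrix, independent of the signal and the noise, with $\E\sum_i\|\bg_i\|^2\le N$. If each measurement is received independently with probability $p$, then
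\begin{align}
I(\bb;\by_\cA|\cA,\bG)\le n\,\Phi\left(\frac{pN}{(1-p)n}\right).
\end{align}
\end{theorem}

The theorem has no error term, and it assumes no incoherence, symmetry or independence of the matrix entries.

\subsection{The Cost of a Bounded Measurement Degree}
The proof of Theorem \ref{erasure} loses little only if $\bS$ is close to a multiple of the identity and the variances $V_i(t)$ are close to the constant $v$. The next lemma quantifies the first condition. From here on, the signal is again binary.

\begin{lemma}
\label{rigid}
For each $\rho>0$ there is $\kappa_1=\kappa_1(s,\rho)>0$ with the following property. If $\bS\succeq0$ has $q$ eigenvalues smaller than $\rho/2$, then
\begin{align}
J_n(\bS)\le nJ(\rho)+\tfrac12\mmse(\rho)(\tr\bS-n\rho)-\kappa_1q.
\end{align}
\end{lemma}

This lemma is proved in Appendix \ref{apprigid}. When $\bS$ has no small eigenvalues, the auxiliary channel contains a separate noisy copy of each signal element. Some of these copies happen to be more reliable than others. A row that involves only $L$ elements cannot average out these differences, so the second condition fails.

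\begin{lemma}
\label{fluct}
Let $v\in(0,1/4]$ and $\lambda>0$. There is $\kappa_2=\kappa_2(v,\gamma,\lambda)>0$ with the following property. Let $\bg$ have at most $L$ nonzero entries and $\|\bg\|^2\le2$. Let $V$ be the conditional variance of $\bg'\bb$ given the output of a Gaussian channel whose Gram matrix is at least $\lambda\bI$. Then $\E\,\psi(V)\ge\kappa_2/L$.
\end{lemma}

The proof, given in Appendix \ref{appfluct}, uses the binary alphabet. It needs no assumption on cycles in the bipartite graph or on correlations in the posterior distribution. Combining the three lemmas gives the converse (see Appendix \ref{appconverse}).

\begin{theorem}
\label{converse}
For all $s\in(0,1)$ and $\gamma,\beta>0$ there is $\kappa>0$ such that, for every $n$, every $1\le L\le\infty$ and every fountain of degree at most $L$,
\begin{align}
I_{\min}(\lfloor\beta n\rfloor)\le n\Big(\Phi(\beta)-\frac\kappa L\Big)+\frac C2\sqrt{\beta n}.
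\end{align}
\end{theorem}

\section{A Universal Fountain with Linear-Time Reconstruction}
Fix upper limits $\beta_0$ and $\gamma_0$, and let $0<\beta\le\beta_0$ and $0<\gamma\le\gamma_0$. In this section and its appendices, the constants $K,K_0,K_1,K_2$, and the constants implied in $\mathcal{O}(\chi)$, depend only on $\beta_0$ and $\gamma_0$. Let $w_1,\dots,w_L$ be any weights with $\sum_\ell w_\ell^2=1$, and put
\begin{align}
\chi=\sum_{\ell=1}^Lw_\ell^4,\qquad Q=\lceil1/\chi\rceil,\qquad\omega=Q^2,\qquad\Lambda=Q^3.
\end{align}
Equal weights give $\chi=1/L$.

\subsection{Measurement Matrix Construction}
Divide the signal into $Q^2$ equal \emph{frames}, each frame into $\Lambda$ equal \emph{blocks}, and each block into $Q$ equal \emph{layers}. The rows are generated independently as follows.
\begin{itemize}
\item[1.] Choose a frame and a position $a\in\{1,\dots,\Lambda+\omega-1\}$ uniformly.
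\item[2.] Independently for $\ell=1,\dots,L$, choose $h\in\{a-\omega+1,\dots,a\}$ uniformly. If $1\le h\le\Lambda$, give a uniformly chosen element of block $h$ of the frame the weight $\pm w_\ell$, with a fair random sign. Otherwise, leave $w_\ell$ unused.
\item[3.] If some element was chosen twice, replace the row by zero.
\end{itemize}
Every row has degree at most $L$ and norm at most $1$.

\subsection{Checksum Design}
Let $r\ge2\chi$ and $r_0=r-2\chi$. The $k^{th}$ \emph{diagonal} consists of layer $u$ of all blocks of frame $k-u+1$, for all $u\in\{1,\dots,Q\}$ for which this frame exists. A diagonal is complete if all $Q$ of these frames exist. The incomplete diagonals hold at most a fraction $1/Q\le\chi$ of the signal.

We use the expander codes of Sipser and Spielman \cite{SS} in the following form. For each $\chi>0$ there is $\alpha>0$ such that, at all large lengths, some sparse parity-check matrix with at most $\chi$ checks per bit allows any fraction $\alpha$ of errors to be corrected in linear time, given the syndrome of the correct word.

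Split each complete diagonal into \emph{groups} of a constant size $n_g$, which is fixed in Appendix \ref{appachieve}. Each group takes equally many elements from each of the $Q\Lambda$ pairs (layer, block). The checksum has three parts:
\begin{itemize}
\item[a)] the incomplete diagonals themselves;
\item[b)] for each group, its product modulo 2 with an independent, uniformly random binary matrix with $\lfloor n_gr_0/\ln2\rfloor$ rows;
\item[c)] the expander syndrome of each complete diagonal.
\end{itemize}
A bounded number of elements may be left over in the divisions above, and these are added to part a). The checksum is linear modulo 2. Its length is at most $(r_0+2\chi\ln2)n+\mathcal{O}(1)$ nats, so its rate is at most $r$ for large $n$.

\subsection{Message Passing Reconstruction}
The diagonals are decoded in increasing order. When layer $u$ of a frame is decoded, the layers $1,\dots,u-1$ of that frame are known. They form a fraction $\theta=(u-1)/Q$ of each block.

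Within such a frame, a known variable node always sends its value. An unknown node starts with $\hat b^{0}_{j\to i}=s$. For a check node $i$ at position $a$ and an adjacent unknown variable node $j$ in block $h$, the updates are
\begin{align}
\label{mp1}
\mu^t_{i\to j}&=\frac{\sqrt\gamma\,g_{i,j}}{1+\gamma v_a^t}\Big(y_i-\sqrt\gamma\sum_{l\ne j}g_{i,l}\hat b^t_{l\to i}\Big),\\
\label{mp2}
\hat b^{t+1}_{j\to i}&=\eta\Big(\sum_{i_1\ne i}\mu^t_{i_1\to j};\rho_h^t\Big),\qquad
\eta(x;\rho)=\frac{s}{s+(1-s)e^{\rho/2-x}}.
\end{align}
Here $\eta(x;\rho)$ is the probability that $B=1$ given $\rho B+\sqrt\rho Z=x$. The final estimate $\hat b_j$ is given by (\ref{mp2}) with the sum taken over all neighbors of $j$.

The parameters are defined recursively. Let $e_h^t$ be the limit, as $n\to\infty$, of the mean square error of the message $\hat b^t$ on a random edge leaving block $h$. Put $e_h^t=0$ for $h\notin\{1,\dots,\Lambda\}$, and let
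\begin{align}
\label{se}
v_a^t=\frac1\omega\sum_{h=a-\omega+1}^ae_h^t,\qquad
\rho_h^t=\frac{\tilde\beta}\omega\sum_{a=h}^{h+\omega-1}\tau(v_a^t),\qquad
\tilde\beta=\frac{\beta\Lambda}{\Lambda+\omega-1}.
\end{align}
These numbers do not depend on $n$. A complete diagonal is decoded in three steps.
\begin{itemize}
\item[1.] Run a fixed number of iterations in each of its $Q$ frames.
\item[2.] In each group, find the word $\mathbf{x}$ that agrees with part b) of the checksum and maximizes $\prod_j\hat b_j^{x_j}(1-\hat b_j)^{1-x_j}$.
\item[3.] Correct the remaining errors by using part c).
\end{itemize}

\subsection{Performance Analysis}
We call $-\ln[\hat b_j^{b_j}(1-\hat b_j)^{1-b_j}]$ the \emph{log-loss} of element $j$. The next lemma shows that, up to an error of order $\chi$, each unknown element sees a scalar Gaussian channel.

\begin{lemma}
\label{clt}
Suppose that the known layers are correct, and fix $t$. As $n\to\infty$, the pairs $(b_j,\hat b_j)$ of any fixed number of distinct unknown elements converge in total variation to independent pairs. There is $K_0>0$ such that, for $1\le h\le\Lambda$,
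\begin{align}
\label{seineq}
e_h^{t+1}\le E_\theta(\rho_h^t),\qquad\text{where } E_\theta(\rho)=(1-\theta)\mmse(\rho)+K_0\chi.
\end{align}
For an element of block $h$ estimated from the messages $\mu^t$, the limiting log-loss has mean at most $H(s)-J(\rho_h^t)+K_0\chi$ and variance at most $K_0$.
\end{lemma}

The proof is in Appendix \ref{appclt}. The potential function associated with (\ref{seineq}) is
\begin{align}
U_\theta(v)=\frac12\int_0^{\tilde\beta\tau(v)}E_\theta(\rho)\,d\rho+\tilde\beta d(v).
\end{align}

\begin{lemma}
\label{sat}
Let $\theta\in[0,1]$, and let $e_h^t$ satisfy (\ref{se}), (\ref{seineq}) and $e_h^0\le E_\theta(0)$. There is $\hat v_\theta\in[0,E_\theta(0)]$ such that $\limsup_{t\to\infty}e_h^t\le\hat v_\theta$ for all $h$, and
\begin{align}
\label{nearmin}
U_\theta(\hat v_\theta)\le\min_{v\ge0}U_\theta(v)+\frac{K_1}\omega.
\end{align}
Moreover,
\begin{align}
\label{chain}
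\frac1Q\sum_{u=0}^{Q-1}J\big(\tilde\beta\tau(\hat v_{u/Q})\big)\ge\Phi(\beta)-K_2\chi.
\end{align}
\end{lemma}

This lemma is proved in Appendix \ref{appsat}. The individual terms in (\ref{chain}) vary with $s$, $\gamma$ and $\beta$. A complete diagonal contains one layer of each kind, so only their average matters. This is why one checksum serves all parameter values.

\begin{theorem}
\label{achieve}
Fix $\beta_0$ and $\gamma_0$. There is a constant $K$ such that the following holds for all weights and all $r\ge2\chi$. The fountain and the checksum above depend only on $n$, $r$, $\beta_0$, $\gamma_0$ and the weights. Let $s\in(0,1)$, $\gamma\le\gamma_0$ and $\beta\le\beta_0$ be fixed, and let any $\lfloor\beta n\rfloor$ measurements be received.
\begin{itemize}
\item[(a)] If $r\ge H(s)-\Phi(\beta)+K\chi$, then $\bb$ is recovered exactly in $\mathcal{O}(n)$ operations, with probability tending to one.
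\item[(b)] Let $\bar v$ be the largest minimizer in (\ref{replica}), and let $\delta>0$. If $\chi$ is small enough, depending on $\delta$ and the fixed parameters, then message passing without any checksum attains a limiting mean square error of at most $\bar v+\delta$ per element.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{appachieve}. Probabilities are over the signal, the noise and the code, and operations on real numbers have unit cost.

To complete the proof of Theorem \ref{main}, take equal weights and $r=H(s)-\Phi(\beta)+K/L$, where we may assume $K\ge2$. Part (a) and Fano's inequality give $I_{\min}(\lfloor\beta n\rfloor)\ge n(\Phi(\beta)-K/L)-o(n)$. Since $L$ is arbitrary, we also get $I_\infty(\beta)\ge\Phi(\beta)$. Together with (\ref{fano}), this shows that $H(s)-\Phi(\beta)$ is the infimum of the checksum rates that allow exact recovery.

\section{Applications}
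\subsection{The Number of Measurements for a Given Error Rate}
Suppose that there is no checksum. The error rate is the expected fraction of wrongly decided signal elements. Let $\beta^*(\epsilon)$ be the infimum of the $\beta$ for which, at all large $n$, some fountain has error rate at most $\epsilon$ on every set of $\lfloor\beta n\rfloor$ measurements.

\begin{corollary}
\label{ber}
Let $0<\epsilon<\min\{s,1-s\}$ and $R=H(s)-H(\epsilon)$. Then
\begin{align}
\beta_R\le\beta^*(\epsilon)\le\beta_R+\frac{2H(\epsilon)}{\ln(1+\gamma\epsilon/4)}.
\end{align}
Every sampling ratio above the upper bound is achieved with bounded degree in linear time.
\end{corollary}

\subsection{The Throughput of Analog Fountain Codes}
In an AFC, the message is first encoded by a binary precode \cite{AFC}. Consider linear precodes of rate $R\in(0,\ln2)$ nats per bit, used in a uniformly random coset that both ends know. Then $\bb$ is uniform on $\{0,1\}^n$, so $s=1/2$, and the coset is a checksum of rate $\ln2-R$. The throughput at sampling ratio $\beta$ is $R/\beta$ nats per measurement.

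\begin{corollary}
\label{thr}
Over all fountains and all such precodes of rate $R$, the supremum of the throughputs achievable with vanishing block error probability is $R/\beta_R$. It is smaller than $C$ at every SNR. For fixed $R$ and $\gamma\to\infty$,
\begin{align}
C-\frac R{\beta_R}=(1+o(1))\frac R{4C}.
\end{align}
\end{corollary}

Both corollaries are proved in Appendix \ref{appcor}. Thus an AFC with a precode of fixed rate never attains the Shannon capacity, but its smallest possible gap vanishes at high SNR.

\subsection{Sparse Event Detection in WSNs}
In the random deployment scenario of \cite{AFCS}, $m$ sensors are placed independently and according to the same law among $n$ event sources. Fix the source positions, and let the sources be active independently with probability $s$. The gain vectors $\mathbf{h}_1,\dots,\mathbf{h}_m$ of the sensors are then i.i.d., although the entries of each vector are strongly dependent through the geometry. Let the sink know the gains, let the noise have unit variance, and assume that $0<\gamma=\E\|\mathbf{h}_1\|^2<\infty$.

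The rows $\mathbf{h}_i/\sqrt\gamma$ form a fountain. By Theorem \ref{converse} and Fano's inequality, an error rate $\epsilon\le1/2$ requires
\begin{align}
\Phi(m/n)\ge H(s)-H(\epsilon)-\frac{C\sqrt m}{2n}.
\end{align}
This holds for every coverage radius and path loss law, and for any fading that is i.i.d.\ across sensors. It is a converse for the sensing capacity, in the sense of \cite{RNK}, of randomly deployed linear sensors. We do not claim that a given geometry attains it.

\section{Practical Considerations}
The fountain requirement is essential to the converse. If the receiver is sure to obtain $n$ prescribed rows, the identity matrix delivers $J(\gamma)$ per element, which exceeds $\Phi(1)$ by (\ref{classical}). Theorem \ref{erasure} limits the gain from such coordination between rows. When each row arrives with probability $p$, the gain is at most a factor $1/(1-p)$ in the sampling ratio.

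Theorem \ref{achieve} depends on the weights only through $\chi$. The distinct subset sums required in \cite{AFC,AFCS} are therefore not needed to approach capacity at a fixed SNR. They are also compatible with it, since a small generic perturbation of equal weights has distinct subset sums.

The constants in Theorem \ref{main} depend on $s$, $\gamma$ and $\beta$. The law $\Theta(1/L)$ thus describes a growing degree at fixed SNR, and not the noiseless limit. Our construction is asymptotic and has large constants. Finally, the exact optimum that we find is for mutual information and for exact recovery with a checksum. For the error rate without a checksum, we prove only the two-sided bound of Corollary \ref{ber}.

\section{Conclusion}
We determined the capacity of analog fountains for i.i.d.\ binary signals in Gaussian noise, at every fixed sparsity order, sampling ratio and SNR. It equals the replica formula, so no fountain asymptotically carries more information per element than Gaussian rows. The best fountains of degree $L$ fall short by $\Theta(1/L)$. One spatially coupled fountain with a linear checksum attains a gap of this order, with linear-time decoding, throughout a bounded range of SNRs and sampling ratios. The exact coefficient of $1/L$ remains open.

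\appendices

\section{Proofs of Lemma \ref{interp} and Theorem \ref{erasure}}
\label{appinterp}
Let $F(t)$ be the mutual information between $\bb$ and the data at time $t$. Then $F(0)\ge I(\bb;\by_\cA|\cA)$ and $F(1)=J_n(\bS_0+\bS)$. The function $F$ is a finite sum over the possible sets of received indices. It depends on $t$ through the probabilities of these sets and through the Gram matrix $\bS_0+t\bS$.

The sum is affine in the probability of receiving measurement $i$. The slope is the information in $y_i$ given the other data. Given those data, $y_i$ has variance $1+\gamma V_i(t)$. Since the Gaussian law maximizes entropy for a given variance, the slope is at most $\E\,c(V_i(t))$. The probabilities therefore contribute at least $-p\sum_i\E\,c(V_i(t))$ to $dF/dt$.

By (\ref{derivs}), the Gram matrix contributes
\begin{align*}
\frac{p\,\tau(v)}{2(1-p)}\sum_i\E\Var(\bg_i'\bb\,|\,\text{data at time }t)\ge\frac{p\,\tau(v)}2\sum_i\E V_i(t).
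\end{align*}
The inequality holds because measurement $i$ is missing with probability at least $1-p$, independently of everything else. Hence
\begin{align*}
\frac{dF}{dt}\ge p\sum_i\E\Big[\frac{\tau(v)}2V_i(t)-c(V_i(t))\Big]=p\sum_i\E\,\psi(V_i(t))-pNd(v).
\end{align*}
Integration over $[0,1]$ proves Lemma \ref{interp}.

For Theorem \ref{erasure}, put $\beta=pN/((1-p)n)$ and $\rho=\beta\tau(v)$. Then $\E\tr\bS\le n\rho$ and $pN\le\beta n$. Apply Lemma \ref{interp} with $\bS_0=0$, and then (\ref{tangent}), to each realization of $\bG$. Averaging gives
\begin{align*}
I(\bb;\by_\cA|\cA,\bG)\le nJ(\rho)+\beta n\,d(v)=nU(v).
\end{align*}
It remains to minimize over $v$.

\section{Proof of Lemma \ref{rigid}}
\label{apprigid}
Choose $x_0>0$ such that $\ln(1+x/4)\le x\mmse(\rho)$ for all $x\ge x_0$. Write $\bS-\rho\bI=\bD_0+\bD_1$, where $\bD_1$ is the part of the spectral decomposition with eigenvalues above $x_0$. For a unit vector $\mathbf{u}$ we have $\Var(\mathbf{u}'\bb)\le1/4$. Adding $x\mathbf{u}\mathbf{u}'$ to a Gram matrix thus adds at most $\frac12\ln(1+x/4)$ to the mutual information. It follows that
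\begin{align}
\label{bigpart}
J_n(\bS)\le J_n(\rho\bI+\bD_0)+\tfrac12\mmse(\rho)\tr\bD_1.
\end{align}

For $0\le t<1$, we have $0\prec\rho\bI+t\bD_0\preceq(\rho+x_0)\bI$. Let $\by$ be the output of the channel with Gram matrix $\rho\bI+t\bD_0$, and let $\bSig=\Cov(\bb|\by)$. Add an independent channel so that the total Gram matrix is $(\rho+x_0)\bI$. Given both outputs, the covariance of $\bb$ is diagonal, with entries $D_j$ whose common law depends only on $s$ and $\rho+x_0$. By the law of total covariance, $\bSig\succeq\bar{\mathbf{D}}$, where $\bar{\mathbf{D}}$ is diagonal with entries $\bar D_j=\E[D_j|\by]$.

The trace of a product of two positive semidefinite matrices is nonnegative. Using this twice, we get
\begin{align*}
\tr(\bD_0\bSig\bD_0\bSig)\ge\tr(\bD_0\bar{\mathbf{D}}\bD_0\bar{\mathbf{D}})=\sum_{j,l}(\bD_0)_{j,l}^2\bar D_j\bar D_l.
\end{align*}
By Jensen's inequality, $\E[\bar D_j\bar D_l]\ge\exp(\E\ln\bar D_j+\E\ln\bar D_l)\ge\delta$, where $\delta=\exp(2\E\ln D_1)$. We have $\delta>0$, because $-\ln D_1$ is at most $\ln4$ plus the absolute value of the posterior log-odds, which is integrable. Taylor's formula and (\ref{derivs}) now give
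\begin{align*}
J_n(\rho\bI+\bD_0)\le nJ(\rho)+\tfrac12\mmse(\rho)\tr\bD_0-\tfrac\delta4\tr(\bD_0^2).
\end{align*}
Since $\tr(\bD_0^2)\ge q\rho^2/4$, this and (\ref{bigpart}) prove the lemma with $\kappa_1=\delta\rho^2/16$.

\section{Proof of Lemma \ref{fluct}}
\label{appfluct}
With $x=\tau(v)(V-v)>-1$, we have $\psi(V)=\frac12[x-\ln(1+x)]$. Since $x-\ln(1+x)\ge x^2/(2(1+\max\{x,0\}))$ and $x\le\gamma V$,
\begin{align}
\label{psilow}
\E\,\psi(V)\ge\frac{\tau(v)^2}4\,\Gamma,\qquad\text{where }\Gamma=\E\frac{(V-v)^2}{1+\gamma V}.
\end{align}
Let $M=\E V$, so that $M\le\Var(\bg'\bb)\le1/2$. By the Cauchy--Schwarz inequality, $\Gamma\ge(M-v)^2/(1+\gamma/2)$. This is at least $v^2/(4+2\gamma)$ when $M<v/2$. We now derive a second bound for the case $M\ge v/2$.

Put $x_j=2b_j-1$. The channel is equivalent to the observations $u_j=\frac12\sqrt\lambda\,x_j+\tilde z_j$, $1\le j\le n$, with independent standard Gaussian $\tilde z_j$, together with another independent Gaussian channel. Let $\cF_j$ denote all these data except $u_j$. Define
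\begin{align*}
\phi_j=\tanh(\sqrt\lambda|u_j|/2),\qquad\varpi=\Var(\phi_j^2)\in(0,1).
\end{align*}
The law of $|u_j|$ is the same for both values of $x_j$. Hence the $\phi_j$ are i.i.d.\ and independent of $\bb$, each $\phi_j$ is independent of $(\bb,\cF_j)$, and $\varpi$ depends only on $\lambda$. Given $\phi_j$, $\bb$ and $\cF_j$, the sign of $u_j$ has mean $\phi_jx_j$.

Let $\bar x_j=\E[x_j|\cF_j]$ and $C_j=\Cov(\bg'\bb,x_j|\cF_j)$. Given $\cF_j$ and $\phi_j$, the sign of $u_j$ has variance $1-\phi_j^2\bar x_j^2$, and its covariance with $\bg'\bb$ is $\phi_jC_j$. A conditional mean given a two-valued variable is an affine function of that variable. Therefore
\begin{align}
\label{onebit}
\E[V|\cF_j,\phi_j]=\Var(\bg'\bb|\cF_j)-C_j^2\,\frac{\phi_j^2}{1-\phi_j^2\bar x_j^2}.
\end{align}
The function $a\mapsto a/(1-a\bar x_j^2)-a$ is nondecreasing on $[0,1)$, so its value at $\phi_j^2$ has nonnegative covariance with $\phi_j^2$ given $\cF_j$. Thus (\ref{onebit}) implies
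\begin{align}
\label{corr}
\E\big[V(\E\phi_j^2-\phi_j^2)\big]\ge\varpi\,\E C_j^2.
\end{align}

Next we bound the $C_j$ from below. Let
\begin{align*}
\delta_j=\tfrac12\big(\E[\bg'\bb|\cF_j,x_j=1]-\E[\bg'\bb|\cF_j,x_j=-1]\big).
\end{align*}
Then $C_j=\delta_j\Var(x_j|\cF_j)$. Since $u_j$ is independent of $(\bb,\cF_j)$ given $x_j$, the covariance $\tilde C_j=\Cov(\bg'\bb,x_j|\cF_j,u_j)$ equals $\delta_j\Var(x_j|\cF_j,u_j)$. Conditioning reduces the variance on average, so $\E|\tilde C_j|\le\E|C_j|$. Let $\mathcal{N}$ be the support of $\bg$. From $V=\frac12\sum_{j\in\mathcal{N}}g_j\tilde C_j$ and $\|\bg\|^2\le2$, we obtain
\begin{align}
\label{Clow}
M^2\le\frac12\sum_{j\in\mathcal{N}}\E C_j^2.
\end{align}

Let $W=\sum_{j\in\mathcal{N}}(\E\phi_j^2-\phi_j^2)$. It has mean zero, so (\ref{corr}) and (\ref{Clow}) give $\E[(V-v)W]\ge2\varpi M^2$. As the $\phi_j$ are independent of $\bb$, we have $\E[V|\phi_1,\dots,\phi_n]\le1/2$. Hence $\E[(1+\gamma V)W^2]\le(1+\gamma/2)L\varpi$. By the Cauchy--Schwarz inequality,
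\begin{align*}
\Gamma\ge\frac{4\varpi M^4}{(1+\gamma/2)L}.
\end{align*}
In both cases, then, $\Gamma\ge\varpi v^4/((4+2\gamma)L)$. By (\ref{psilow}), the lemma holds with $\kappa_2=\tau(v)^2\varpi v^4/(16+8\gamma)$.

\section{Proof of Theorem \ref{converse}}
\label{appconverse}
Let $m=\lfloor\beta n\rfloor$. Take the first $N\ge m$ rows of the fountain, and put $p=\beta n/(N+\beta n)$. Then $pN/(1-p)=\beta n$, and $pN$ increases to $\beta n$ as $N\to\infty$. Let $I^{(N)}=I(\bb;\by_\cA|\cA,\bG)$, where $\cA$ contains each of the $N$ indices independently with probability $p$.

Let $a_k$ be the mutual information averaged over all subsets of $k$ of these rows. One more measurement adds at most $\E\,c(\sigma^2\|\bg_i\|^2)\le C$, so $0\le a_{k+1}-a_k\le C$. Since $I^{(N)}=\E a_{|\cA|}$ and $\Var|\cA|\le\beta n$,
\begin{align}
\label{fixm}
I_{\min}(m)\le a_m\le I^{(N)}+C\,\E\max\{m-|\cA|,0\}\le I^{(N)}+C(\beta n-pN)+\frac C2\sqrt{\beta n}.
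\end{align}
Theorem \ref{erasure} gives $I^{(N)}\le n\Phi(\beta)$. Letting $N\to\infty$ settles the case $L=\infty$.

Now let $L<\infty$. Choose a minimizer $v\in(0,1/4]$ in (\ref{replica}) and put $\rho=\beta\tau(v)$. The matrix $\bS$ of (\ref{Sdef}) satisfies $\E\tr\bS\le n\rho$. Let $\mathbf{P}$ be the projection onto its eigenvectors with eigenvalues below $\rho/2$, and let $q$ be the rank of $\mathbf{P}$. Write $\Delta=n\Phi(\beta)-I^{(N)}$. We apply Lemma \ref{interp} twice for each realization of the rows, and then average.

First take $\bS_0=0$. Lemma \ref{rigid} gives
\begin{align}
\label{gap1}
\Delta\ge\kappa_1\E q.
\end{align}
Next take $\bS_0=\rho\mathbf{P}/2$. By (\ref{derivs}) and $\E\bSig\preceq\bI/4$, we have $J_n(\bS_0+\bS)\le J_n(\bS)+\rho q/16$. For $t\ge1/2$, we have $\bS_0+t\bS\succeq\rho\bI/4$. Given the received indices, the data that define $V_i(t)$ therefore form a Gaussian channel to which Lemma \ref{fluct} applies, with $\lambda=\rho/4$, whenever $\|\bg_i\|^2\le2$. By (\ref{power}), this event has probability at least $1/2$. Hence (\ref{interpeq}) and (\ref{tangent}) give
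\begin{align}
\label{gap2}
\Delta\ge\frac{pN\kappa_2}{4L}-\frac{\rho}{16}\E q.
\end{align}
Eliminating $\E q$ between (\ref{gap1}) and (\ref{gap2}), we get $\Delta\,(1+\rho/(16\kappa_1))\ge pN\kappa_2/(4L)$. Substituting into (\ref{fixm}) and letting $N\to\infty$ proves the theorem with $\kappa=4\beta\kappa_1\kappa_2/(16\kappa_1+\rho)$.

\section{Proof of Lemma \ref{clt}}
\label{appclt}
The received rows are i.i.d., whatever their indices. Fix an element $j$ of block $h$. For $a\in\{h,\dots,h+\omega-1\}$ and $1\le\ell\le L$, count the received rows at position $a$ that give $j$ the weight $\pm w_\ell$. These counts converge to independent Poisson variables with mean $\tilde\beta/\omega$. The other choices in each such row are independent. When we explore the graph to a fixed depth from a fixed number of elements, the number of nodes found is bounded in probability, so the probability of meeting a node twice tends to zero. The neighborhoods thus converge in total variation to independent Poisson trees. By induction on $t$, the limits $e_h^t$ exist, and the first claim follows.

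We now work on the tree and condition on $b_j=B$. Put $\tau_a=\tau(v_a^t)$ and $\rho=\rho_h^t$. By (\ref{mp1}), a row of type $(a,\ell)$ sends the message
\begin{align*}
\zeta=\tau_aw_\ell^2B+\varepsilon_\ell w_\ell\frac{\tau_a}{\sqrt\gamma}\,\xi,\qquad
\xi=z+\sqrt\gamma\sum_{k\ne\ell}\varepsilon_kw_kX_k.
\end{align*}
Here the $\varepsilon_k$ are the signs in the row, and $X_k\in[-1,1]$ is the error of the message arriving on its $k^{th}$ edge, with $X_k=0$ for an unused weight. The signs are independent of these errors, and $\E X_k^2=v_a^t$. Therefore
\begin{align*}
\E\xi^2=1+\gamma(1-w_\ell^2)v_a^t,\qquad\E\xi^4\le3(1+\gamma)^2.
\end{align*}

The sum $X$ of the incoming messages is compound Poisson. It has the same law for the final estimate as for an outgoing message. Let $\nu$ be its jump measure, which is $\tilde\beta/\omega$ times the sum of the laws of $\zeta$ over all types. Using $\sum_\ell w_\ell^2=1$, $\tau_a\le\gamma$ and the symmetry of $\varepsilon_\ell$, we find
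\begin{align}
\label{moments}
\int\zeta\,d\nu=\rho B,\quad\int\zeta^2d\nu=\rho+\mathcal{O}(\chi),\quad\int\zeta^3d\nu=\mathcal{O}(\chi),\quad\int\zeta^4d\nu=\mathcal{O}(\chi).
\end{align}

Let the derivatives $f^{(1)},\dots,f^{(4)}$ of a function $f$ be bounded by an absolute constant. For $u\in[0,1]$, let $Y_u$ be the sum of a compound Poisson variable with jump measure $u\nu$ and an independent Gaussian variable with mean $(1-u)\rho B$ and variance $(1-u)\rho$. Then
\begin{align*}
\frac d{du}\E f(Y_u)=\E\Big[\int\big(f(Y_u+\zeta)-f(Y_u)\big)d\nu-\rho Bf^{(1)}(Y_u)-\frac\rho2f^{(2)}(Y_u)\Big].
\end{align*}
By Taylor's formula and (\ref{moments}), this is $\mathcal{O}(\chi)$. Hence $\E f(X)=\E f(\rho B+\sqrt\rho Z)+\mathcal{O}(\chi)$.

The function $\eta(\cdot;\rho)$ is a translate of the logistic function. Both the squared error and the log-loss therefore satisfy the derivative bounds, uniformly in $s$ and $\rho$. In the Gaussian model, their means are $\mmse(\rho)$ and $H(s)-J(\rho)$. A fraction $\theta$ of the messages comes from known elements and has no error. This proves (\ref{seineq}) and the bound on the mean log-loss.

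Finally, the log-loss is 1-Lipschitz in $X$, and at $X=\rho/2$ it equals $-\ln[s^B(1-s)^{1-B}]$. The second moment of the latter variable is bounded uniformly in $s$, and that of $X-\rho/2$ is bounded by (\ref{moments}). This gives the variance bound.

\section{Proof of Lemma \ref{sat}}
\label{appsat}
The first part is a quantitative form of the potential argument of \cite{Yedla}. Write $\bar e=E_\theta(0)\le1/4+K_0$. As in (\ref{Uprime}), $U_\theta$ has a minimizer $v^*$, and $v^*=E_\theta(\rho^*)$, where $\rho^*=\tilde\beta\tau(v^*)$.

Consider a comparison recursion on all integers $h$. It keeps $e_h=v^*$ for $h\le0$. For $h\ge1$, it starts at $e_h=\bar e$ and applies (\ref{se}) and (\ref{seineq}) with equality. Since $E_\theta$ and $\tau$ are decreasing, the update preserves order. By induction, the comparison profiles dominate the given ones, are at least $v^*$, are nondecreasing in $h$, and are nonincreasing in $t$. They therefore converge to a fixed profile $(e_h)$. Let $\hat v_\theta=\lim_{h\to\infty}e_h$. Then $\limsup_te_h^t\le\hat v_\theta$ for the given sequence.

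For the fixed profile, $v_a$ increases from $v^*$ to $\hat v_\theta$ in steps of at most $\bar e/\omega$. Also, $\rho_h$ decreases from $\rho^*$ to $\hat\rho=\tilde\beta\tau(\hat v_\theta)$. Exchanging two sums of nonnegative terms, we get from (\ref{se}) that
\begin{align}
\label{parts}
\sum_he_h(\rho_h-\rho_{h+1})=\tilde\beta\sum_av_a\big(\tau(v_a)-\tau(v_{a+1})\big).
\end{align}
We have $e_h=E_\theta(\rho_h)$ for $h\ge1$, and $e_h=E_\theta(\rho^*)\le E_\theta(\rho_h)$ for $h\le0$. Since $E_\theta$ is decreasing, the left side of (\ref{parts}) is at most $\int_{\hat\rho}^{\rho^*}E_\theta(\rho)d\rho$. The right side is at least
\begin{align*}
\tilde\beta\int_{v^*}^{\hat v_\theta}\Big(v-\frac{\bar e}\omega\Big)\tau(v)^2dv\ge2\tilde\beta\big(d(\hat v_\theta)-d(v^*)\big)-\frac{\tilde\beta\gamma\bar e}\omega.
\end{align*}
It follows that $U_\theta(\hat v_\theta)-U_\theta(v^*)\le\tilde\beta\gamma\bar e/(2\omega)$, which is (\ref{nearmin}).

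For the second part, put $\Psi_u=\min_vU_{u/Q}(v)$ and $J_u=J(\tilde\beta\tau(\hat v_{u/Q}))$. For $1\le u\le Q$,
\begin{align*}
\Psi_{u-1}\le U_{(u-1)/Q}(\hat v_{u/Q})=U_{u/Q}(\hat v_{u/Q})+\frac{J_u}Q\le\Psi_u+\frac{K_1}\omega+\frac{J_u}Q.
\end{align*}
Summing over $u$, and using $0\le J_u\le\ln2$, gives
\begin{align*}
\frac1Q\sum_{u=0}^{Q-1}J_u\ge\Psi_0-\Psi_Q-\frac{K_1Q}\omega-\frac{\ln2}Q.
\end{align*}
Here $\Psi_Q\le U_1(0)=K_0\chi\tilde\beta\gamma/2$. By the concavity of $\Phi$, we have $\Psi_0\ge\Phi(\tilde\beta)\ge(\tilde\beta/\beta)\Phi(\beta)\ge\Phi(\beta)-\omega/\Lambda$. Since $Q/\omega=\omega/\Lambda=1/Q\le\chi$, inequality (\ref{chain}) follows.

\section{Proof of Theorem \ref{achieve}}
\label{appachieve}
(a) Let $K=K_0+K_2+5$. Choose $n_g$ to be a multiple of $Q\Lambda$ such that
\begin{align}
\label{ng}
\frac{K_0}{n_g\chi^2}+2e^{-n_g\chi}\le\frac\alpha2.
\end{align}
This choice does not involve $s$, $\gamma$ or $\beta$. By Lemma \ref{sat}, the decoder can choose $t$, independently of $n$, such that $J(\rho_h^t)\ge J(\tilde\beta\tau(\hat v_\theta))-\chi$ for every block $h$ and every $\theta\in\{0,1/Q,\dots,(Q-1)/Q\}$.

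The number of diagonals does not depend on $n$. It therefore suffices to show that each complete diagonal is decoded correctly with probability tending to one when the earlier diagonals are supplied correctly.

A group contains equally many elements of every layer. By Lemma \ref{clt}, (\ref{chain}) and the assumption on $r$, its limiting total log-loss has mean at most
\begin{align*}
n_g\big[H(s)-\Phi(\beta)+(K_0+K_2+1)\chi\big]\le n_g(r_0-2\chi).
\end{align*}
Its variance is at most $n_gK_0$. By Chebyshev's inequality, the total log-loss exceeds $n_g(r_0-\chi)$ with probability at most $K_0/(n_g\chi^2)+o(1)$.

Suppose that it does not exceed this value. The products maximized in Step 2 sum to one over all words, so at most $e^{n_g(r_0-\chi)}$ words score at least as well as the true word. The random binary matrix of the group is independent of the signal and the scores. Each wrong word thus agrees with the checksum with probability at most $2e^{-n_gr_0}$. By (\ref{ng}), the group is decoded wrongly with probability at most $\alpha/2+o(1)$.

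All pairs of distinct groups in the diagonal have the same joint law, and they are asymptotically independent by Lemma \ref{clt}. Hence the variance of the fraction of wrong groups tends to zero. With probability tending to one, this fraction is at most $\alpha$, and Step 3 then removes all errors.

The graph has at most $L\beta n$ edges. One iteration takes $\mathcal{O}(n)$ operations, since each sum in (\ref{mp1}) and (\ref{mp2}) is a full sum at the node minus one term. Step 2 takes constant time per group, and Step 3 takes linear time. This proves part (a).

(b) Run message passing in every frame with $\theta=0$. By Lemma \ref{sat}, the limiting mean square error is at most $\hat v_0+\delta/2$ after enough iterations. As $\chi\to0$, we have $\tilde\beta\to\beta$ and $\omega\to\infty$, and $U_0$ converges to $U$ uniformly on bounded intervals. The numbers $\hat v_0$ are bounded, and by (\ref{nearmin}) each of their limit points minimizes $U$. Thus $\hat v_0\le\bar v+\delta/2$ for small $\chi$.

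\section{Proofs of Corollaries \ref{ber} and \ref{thr}}
\label{appcor}
If the error rate is at most $\epsilon$, then Fano's inequality for each element and the concavity of $H$ give $I_{\min}\ge nR$. Theorem \ref{converse} then implies $\beta\ge\beta_R$.

Conversely, let $\beta>\beta_R+H(\epsilon)/c(\epsilon/4)$, and let $\bar v$ be the largest minimizer at $\beta$. The function $x\mapsto J(x\tau(\bar v))+xd(\bar v)$ is concave. At $x=\beta$, its value is $\Phi(\beta)\le H(s)$ and its slope is $\bar v\tau(\bar v)/2+d(\bar v)=c(\bar v)$. At $x=\beta_R$, it is at least $R$. Hence $(\beta-\beta_R)c(\bar v)\le H(\epsilon)$, so $\bar v<\epsilon/4$. By Theorem \ref{achieve}(b), a fountain of bounded degree attains a mean square error below $\epsilon/4$. Rounding the estimates gives an error rate below $\epsilon$. This proves Corollary \ref{ber}.

For Corollary \ref{thr}, inequality (\ref{fano}) with $r=\ln2-R$ shows that $\beta\ge\beta_R$ is necessary. For $\beta>\beta_R$ and small $\chi$, Theorem \ref{achieve}(a) applies. The kernel of its checksum is a linear precode of rate at least $R$, and further checks can be added to lower the rate to $R$. The optimal throughput is therefore $R/\beta_R$, and it is below $C$ by (\ref{classical}).

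Now let $\gamma\to\infty$, put $\beta=\beta_R$, and let $v$ be a minimizer. Since $J(\beta\tau(v))\le R<\ln2$, the quantity $\beta\tau(v)$ is bounded. Thus $v=\mmse(\beta\tau(v))$ is bounded away from zero. It follows that $d(v)\to\infty$, and $\beta\le R/d(v)\to0$.

On $[v,\sigma^2]$ the function $\tau$ is bounded uniformly in $\gamma$. By (\ref{derivs}), $\mmse(\rho)=\sigma^2-(1+o(1))\sigma^4\rho$ as $\rho\to0$. Hence $\sigma^2-v=\mathcal{O}(\beta)$, and (\ref{Uprime}) gives $dU/dv=\mathcal{O}(\beta^2)$ on $[v,\sigma^2]$. With $\rho=\beta\tau(\sigma^2)$, for which $\sigma^2\rho=(1+o(1))\beta$, we obtain
\begin{align*}
R=U(\sigma^2)+\mathcal{O}(\beta^3)=\beta C+J(\rho)-\frac{\sigma^2\rho}2+\mathcal{O}(\beta^3)=\beta C-(1+o(1))\frac{\beta^2}4.
\end{align*}
Therefore $\beta=(1+o(1))R/C$, and $C-R/\beta=(1+o(1))R/(4C)$.

\end{document}
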